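# Pointwise Divergence of the Simultaneous Algebraic Reconstruction Technique (SART) for Limited-Angle Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The simultaneous algebraic reconstruction technique (SART) is known to converge in norm. In this paper, it is shown that this cannot be improved to pointwise convergence in limited-angle tomography. We consider the fully simultaneous iteration on a bounded convex planar region, with exact continuous parallel-beam data, zero initial guess, and any constant relaxation parameter in $(0,2)$. If the views uniformly fill an interval shorter than $\pi$, there is a continuous image with values in $[0,1]$ whose iterates are unbounded above and below at almost every point. In contrast, the iterates converge almost everywhere if the scan is complete or the image has any positive Sobolev smoothness. If the view density is comparable to $|\sin\phi|^p$ with $p>0$, so that only one direction is missing, divergence still occurs, and the sharp almost everywhere bound on the $k$-th iterate is $o(\sqrt{\log\log k})$.

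## 1 Introduction

Iterative methods are often used in computed tomography (CT) when part of the angular range is unavailable. Their convergence is normally measured by a mean square error. A reconstruction, however, is read point by point, and a small mean square error does not imply that the value at a given point ever settles.

The SART was introduced by Andersen and Kak [1]. For non-negative matrices, the convergence of its fully simultaneous form was established by Jiang and Wang [2] and by Censor and Elfving [3]. The norm convergence persists in the continuum by Bialy's theorem [4], even for the severely ill-posed limited-angle problem [5, 6]. Pointwise results are available for inversion formulas with complete data [7]. For abstract self-adjoint contractions, it is classical that the powers may diverge almost everywhere (a.e.) [8]. To our knowledge, the pointwise behavior of the SART for the Radon transform has not been determined.

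We will show that, for exact parallel-beam data and uniformly distributed views of a bounded convex region, the SART converges a.e. for every continuous image if and only if the angular interval is complete. In § 2, we describe the model. In § 3, we reduce the question to spectral projections and treat images with Sobolev smoothness. In § 4, we construct the divergent images and draw a consequence for the matrix iteration of [2]. In § 5, we treat complete scans and determine the sharp growth rate when the view density has a single zero of power type.

Our constructions start from the divergent rearrangements of Haar series due to Ul'yanov and Olevskii (see [9]). We use them in the form of tree systems, which Karagulyan applied to directional Hilbert transforms and double Fourier series [10, 11]; see also [12]. There, the order of summation is arranged through a family of frequency regions. Here it is dictated by the exponentially small spectral values of one fixed operator. The new ingredients for handling this are Lemmas 4.2 and 4.3.

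## 2 Preliminaries

For a non-negative matrix $A$ with nonzero row sums $A_{i,+}$ and column sums $A_{+,j}$, the iteration of [2] is

$$x_j^{(k+1)}=x_j^{(k)}+\frac{\omega}{A_{+,j}}\sum_i\frac{A_{i,j}}{A_{i,+}}\bigl(b_i-(Ax^{(k)})_i\bigr),\qquad 0<\omega<2. \tag{1}$$

We work with its continuum limit. Let $\Omega\subset\mathbf R^2$ be nonempty, bounded, open and convex. Functions on $\Omega$ are extended by zero. Images are real, while auxiliary functions may be complex.

Put $\mathbf n_\phi=(\cos\phi,\sin\phi)$, and let $\mathcal Ru(\phi,s)$ be the integral of $u$ over the line $x\cdot\mathbf n_\phi=s$. The row sums become the chord lengths $\ell=\mathcal R1_\Omega$. The views have a $\pi$-periodic density $w\ge0$ with $\int_0^\pi w=1$, so the column sums equal one. Define

$$Pu(x)=\int_0^\pi\frac{\mathcal Ru}{\ell}(\phi,x\cdot\mathbf n_\phi)\,w(\phi)\,d\phi .$$

For the exact data of an image $f\in L^2(\Omega)$, the SART is $f^{(k+1)}=f^{(k)}+\omega P(f-f^{(k)})$. We take $f^{(0)}=0$, so that

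$$f^{(k)}=f-(I-\omega P)^kf. \tag{2}$$

We always assume one of the following, where $\asymp$ denotes equality up to positive constant factors.

- **(A1)** $w=1/\Phi$ on $(0,\Phi)$ and $w=0$ on $(\Phi,\pi)$, where $0<\Phi<\pi$.
- **(A2)** $w(\phi)\asymp|\sin\phi|^p$, where $p\ge0$.

The first assumption describes the usual limited-angle scan. The second describes a complete scan if $p=0$, and a scan that fades out at one direction if $p>0$.

We write $\|\cdot\|$ for the $L^2$ norm and $\hat u$ for the unitary Fourier transform. Averaging over parallel chords is an orthogonal projection, so $0\le P\le I$ and $P1=1$. By Fubini's theorem and the Fourier slice theorem,

$$\langle Pu,u\rangle=\int_0^\pi\!\!\int\frac{|\mathcal Ru|^2}{\ell}\,ds\,w\,d\phi,\qquad \int|\mathcal Ru|^2ds=2\pi\int_{\mathbf R}|\hat u(r\mathbf n_\phi)|^2dr. \tag{3}$$

Let $a(\xi)=w(\arg\xi)/|\xi|$. Since $\ell$ is bounded,

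$$\int a|\hat u|^2\le C\langle Pu,u\rangle\qquad\text{for }u\in L^2(\Omega). \tag{4}$$

The reverse inequality holds for $u$ supported in a fixed compact subset of $\Omega$, because $\ell$ is bounded below on the lines meeting that subset. As $\hat u$ is entire, (4) shows that $P$ is injective. Hence $\|f^{(k)}-f\|\to0$.

For $J\ge0$, let $Q_J$ be the spectral projection of $P$ for $[2^{-J},1]$. Put $G_J=Q_J-Q_{J-1}$, with $Q_{-1}=0$. These operators are real, and $\sum_JG_J=I$. An *interior square* is a dyadic square whose closure lies in $\Omega$. The circle $\mathbf T=\mathbf R/2\pi\mathbf Z$ and its powers carry normalized measure.

## 3 Properties of the SART

The first proposition adapts arguments of Stein [13] and Gaposhkin [14].

**Proposition 3.1.** *For $f\in L^2(\Omega)$ and $\omega\in(0,2)$,*

$$\max_{2^J\le k<2^{J+1}}|f^{(k)}-Q_Jf|\to0\quad\text{a.e. as }J\to\infty.$$

*Proof.* By the Cauchy–Schwarz inequality, the square of the maximum is at most

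$$2|f^{(2^J)}-Q_Jf|^2+2\sum_{2^J\le k<2^{J+1}}k\,|f^{(k+1)}-f^{(k)}|^2.$$

Let $0<\lambda\le1$ and $\rho=1-\omega\lambda$. Then $|1-\rho^k|\le2k\lambda$ and $\rho^{2k}\le1/(\omega(2-\omega)k\lambda)$. Summing geometric series, we get

$$\sum_J\bigl|1-\rho^{2^J}-1_{\{\lambda\ge2^{-J}\}}\bigr|^2\le C_\omega,\qquad \sum_kk(\omega\lambda)^2\rho^{2k}\le(2-\omega)^{-2}.$$

By the spectral theorem, the sum over $J$ of the squared maxima is integrable. □

**Proposition 3.2.** *For every $f\in L^2(\Omega)$, $f^{(k)}=o(\log\log k)$ a.e. If the zero extension of $f$ belongs to $H^s(\mathbf R^2)$ for some $s>0$, then $Q_Jf\to f$ and $f^{(k)}\to f$ a.e.*

*Proof.* The Rademacher–Menshov theorem [9] states that an orthogonal series $\sum u_J$ converges a.e. if $\sum\|u_J\|^2\log^2(J+2)<\infty$. Applied to $G_Jf/\log(J+2)$, it gives $Q_Jf=o(\log J)$ a.e. by Kronecker's lemma. Proposition 3.1 then gives the first assertion.

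For the second, fix a square $S$ on which $a$ is bounded below by a positive constant. Let $u$ be a unit vector in the range of $I-Q_J$. By (4), $\|\hat u\|_{L^2(S)}\le C2^{-J/2}$. The Taylor polynomial $T$ of $\hat u$ at zero of degree $n-1$ satisfies $|\hat u(\xi)-T(\xi)|\le(C|\xi|)^n/n!$. Expanding $T$ in Legendre polynomials on $S$ gives $\sup_{|\xi|\le r}|T|\le(Cr)^n\|T\|_{L^2(S)}$ for $r\ge1$. Therefore

$$\sup_{|\xi|\le r}|\hat u|\le(Cr)^n\bigl(2^{-J/2}+1/n!\bigr).$$

With $n=\lceil\sqrt J\rceil$ and $r=J^{1/4}$, this is $O(J^{-2})$. Splitting $\langle\hat f,\hat u\rangle$ at $|\xi|=r$ and taking the supremum over $u$, we obtain

$$\|f-Q_Jf\|=O(J^{-1}+J^{-s/4}).$$

Grouping $J$ dyadically shows that $\sum\|G_Jf\|^2\log^2(J+2)<\infty$, and the conclusion follows. □

The next proposition turns finite excursions into divergence.

**Proposition 3.3.** *Let $\gamma_J\ge1$ and $c_*>0$. Suppose that for every interior square $U$ and every $M$ there is a measurable $h$ on $\Omega$ with $|h|\le1$ and*

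$$\bigl|\{x\in U:\sup_J|Q_Jh(x)|/\gamma_J>M\}\bigr|>c_*|U|.$$

*Then there is a continuous $f:\overline\Omega\to[0,1]$ such that, for both signs, $\limsup_J(\pm Q_Jf/\gamma_J)=\infty$ a.e. There is also a measurable $f:\Omega\to\{0,1\}$ with this property.*

*Proof.* Let $\mathcal O_\pm(U,M)$ consist of the real $f$ such that $\sup_J(\pm Q_Jf/\gamma_J)>M$ on a subset of $U$ of measure greater than $c_*|U|/5$. Membership is witnessed by finitely many $J$, so this set is open in $L^2$. Let

$$\mathcal D=\{\tfrac12+u:\ u\in C_c^\infty(\Omega;\mathbf R),\ \|u\|_\infty<\tfrac12\}.$$

For $f\in\mathcal D$, we have $\sup_J|Q_Jf|<\infty$ a.e. by Proposition 3.2 and $Q_J1=1$.

Take $h$ from the hypothesis, replace it by one of $\pm\operatorname{Re}h$, $\pm\operatorname{Im}h$, and approximate in $L^2$. This gives real functions in $C_c^\infty(\Omega)$, bounded by one, with arbitrarily large excursions of a prescribed sign on more than $c_*|U|/4$ of $U$. Adding small multiples of them shows that $\mathcal O_\pm(U,M)\cap\mathcal D$ is uniformly dense in $\mathcal D$.

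By Baire's theorem, some $f$ in the uniform closure of $\mathcal D$ lies in every $\mathcal O_\pm(U,M)$. For each sign, its divergence set occupies a fraction at least $c_*/5$ of every interior square. By the Lebesgue density theorem, it has full measure.

For the last assertion, use instead the weak $L^2$ closure of $\mathcal D$, which is the compact metrizable set $\{0\le f\le1\}$. The operator $P$ has a non-negative kernel with integral one in the second variable. By dominated convergence, it is weak-to-norm continuous on this set. So is $Q_J$, being a bounded operator times $P$. Thus the sets $\mathcal O_\pm(U,M)$ are again relatively open and dense. So are the sets $\{\int f(1-f)<1/n\}$, since indicator functions are weakly dense and the norm is weakly lower semicontinuous. Baire's theorem applies again. □

## 4 Divergence of the SART

In this section we assume (A1). Consider a wave with a high frequency $R$ across the rays of the view $\phi=0$, tilted into the missing wedge by a frequency $\zeta$ along these rays. In a suitable coordinate, it behaves like an eigenfunction of $P$ with eigenvalue $e^{-2\pi\zeta}/R$. By trading $R$ against $\zeta$, we can control the order in which the SART recovers such waves.

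We begin with a variant of the tree construction in [10].

**Lemma 4.1.** *For every integer $L\ge1$ there are numbers $c_1,\dots,c_K$ with $\sum|c_j|^2\le1$, disjoint blocks of indices in $\{1,\dots,K\}$, and index sets $\mathcal A(\tau)$ depending measurably on $\tau\in\mathbf T$, such that:*

(a) *each $\mathcal A(\tau)$ is a union of at most $L$ blocks;*

(b) *if $j\in\mathcal A(\tau)$, then $\mathcal A(\tau)\cap[1,j)$ is a set $\mathcal A_j$ depending only on $j$;*

(c) $\displaystyle\int_{\mathbf T}\operatorname{Re}\sum_{j\in\mathcal A(\tau)}c_je^{ij\tau}\,d\tau\ge\sqrt L/4.$

*Proof.* We process the binary words $v$ of length less than $L$ in order of length, starting with $E_\emptyset=\mathbf T$. Given $E_v$, choose a Fejér mean $\psi_v$ of $1_{E_v}$ with $\|\psi_v-1_{E_v}\|_1\le|E_v|/20$. Then choose an integer $N_v$ so large that the spectrum of $e^{iN_v\tau}\psi_v$ lies in a block $B_v$ of positive integers beyond all earlier blocks, and

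$$\int_{E_v}(\cos N_v\tau)^+d\tau\ge0.3\,|E_v|.$$

This is possible because the integral tends to $|E_v|/\pi$. Put $E_{v1}=E_v\cap\{\cos N_v\tau>0\}$ and $E_{v0}=E_v\setminus E_{v1}$. Define

$$\sum_jc_je^{ij\tau}=L^{-1/2}\sum_ve^{iN_v\tau}\psi_v(\tau),\qquad\mathcal A(\tau)=\bigcup_{v:\ \tau\in E_{v1}}B_v .$$

Since $\|\psi_v\|^2\le|E_v|$ and $\sum_v|E_v|=L$, we have $\sum|c_j|^2\le1$. The sets of each generation partition $\mathbf T$, which gives (a). If $\tau\in E_{v1}$ and $|u|\le|v|$, then $\tau\in E_{u1}$ exactly when $u1$ is a prefix of $v1$. This gives (b). Finally, the word $v$ contributes at least $L^{-1/2}(0.3-0.05)|E_v|$ to the integral in (c). □

The terms of one block have different frequencies in $\tau$, so the SART would recover them at very different times. We compensate by giving each term an additional, adaptively selected phase.

Let $\mathcal N\subset(0,\infty)$ be finite. For $m\in\mathbf Z^{\mathcal N}\setminus\{0\}$, let $\nu(m)$ be the largest $\nu\in\mathcal N$ with $m_\nu\ne0$, and call $m$ *positive* if $m_{\nu(m)}>0$. For $l\in\mathbf Z$, put $\sigma(m,l)=l-\nu(m)$. For a function

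$$F(\theta,\tau)=\sum_{m\ne0,\ l}F_{m,l}\,e^{i(m\cdot\theta+l\tau)}\qquad\text{on }\mathbf T^{\mathcal N}\times\mathbf T, \tag{5}$$

let $Z_tF$ be the sum of the terms with $m$ positive and $t<\sigma(m,l)<1/2$.

**Lemma 4.2.** *For every $M$ there are finite sets $\mathcal N\subset(0,\infty)$ and $\mathcal T\subset[0,1/2)$ and a trigonometric polynomial (5) with $|F|\le3$, such that $\sigma$ takes no value in $\mathcal T\cup\{1/2\}$ and*

$$\bigl|\{\max_{t\in\mathcal T}|Z_tF|>M\}\bigr|>10^{-4}.$$

*Proof.* Apply Lemma 4.1 with a large $L$, and put $\mathcal A_j=\emptyset$ if $j$ belongs to no $\mathcal A(\tau)$. With digits $d_q\in\{0,1,3\}$, let

$$\mathcal S_j=\Bigl\{\sum_{q<j}d_q8^{-q}+2\cdot8^{-j}\Bigr\},\qquad\mathcal T=\Bigl\{\sum_{q\le K}d_q8^{-q}\Bigr\},$$

and let $\mathcal N=\{j-s:1\le j\le K,\ s\in\mathcal S_j\}$. The fractional part of $\sigma$ lies in some $\mathcal S_j\subset(0,1/2)$. Since it has a digit 2 in base 8, $\sigma\notin\mathcal T\cup\{1/2\}$.

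Define functions of $\theta$ recursively by

$$s_j=\sum_{q\in\mathcal A_j}(2-r_q)8^{-q}+2\cdot8^{-j},\qquad\vartheta_j=\theta_{j-s_j},\qquad r_j=\operatorname{sgn}\cos\vartheta_j\in\{\pm1\}.$$

Let $\mathcal F_j$ be the $\sigma$-field generated by the $\theta_\nu$ with $\nu<j$. By induction, $s_j$ is $\mathcal F_{j-1}$-measurable, while $\vartheta_j$ is $\mathcal F_j$-measurable, uniformly distributed, and independent of $\mathcal F_{j-1}$. Form the Riesz products

$$W_j=\prod_{q\le j}\Bigl(1+i\operatorname{Re}\bigl(c_qe^{i(q\tau+\vartheta_q)}\bigr)\Bigr),\qquad F=W_K-1.$$

Then $|W_j|^2\le\prod(1+|c_q|^2)<4$, so $|F|\le3$. For fixed $\tau$, $W_j$ is a martingale with mean one. Hence $\mu_j=\int_{\mathbf T}W_{j-1}\,d\tau$ is $\mathcal F_{j-1}$-measurable, with $|\mu_j|\le2$ and $\mathbb E\mu_j=1$.

By telescoping,

$$F=\sum_j\sum_{s\in\mathcal S_j}1_{\{s_j=s\}}W_{j-1}\;i\operatorname{Re}\bigl(c_je^{i(j\tau+\theta_{j-s})}\bigr).$$

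Every frequency of the term $(j,s)$ has $\nu(m)=j-s$ and $m_{j-s}=\pm1$. For $t\in\mathcal T$, its value $\sigma=l-j+s$ lies in $(t,1/2)$ exactly when $l=j$ and $s>t$. Thus $F$ has the form (5), and

$$Z_tF=\frac i2\sum_j1_{\{s_j>t\}}\,\mu_jc_je^{i(j\tau+\vartheta_j)}.$$

Now select the threshold $t_*=\sum_{q\in\mathcal A(\tau)}(2-r_q)8^{-q}\in\mathcal T$, and put

$$Y=\sum_j1_{\{s_j>t_*\}}\,\mu_jc_je^{i(j\tau+\vartheta_j)}.$$

Then $|Y|\le2\max_{t\in\mathcal T}|Z_tF|$. Fix $\tau$. There are two cases.

- If $j\in\mathcal A(\tau)$, the first $j-1$ digits of $s_j$ and $t_*$ agree by (b). Hence $s_j>t_*$ exactly when $r_j=1$.
- If $j\notin\mathcal A(\tau)$, their $j$-th digits are 2 and 0. The comparison is decided within the first $j$ digits, so it is $\mathcal F_{j-1}$-measurable.

In both cases, the $j$-th term of $Y$ is $\mathcal F_j$-measurable. Since $\int_{\mathbf T}1_{\{\cos\vartheta>0\}}e^{i\vartheta}d\vartheta=1/\pi$, the conditional means of these terms given $\mathcal F_{j-1}$ add up to

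$$Y_0=\frac1\pi\sum_{j\in\mathcal A(\tau)}\mu_jc_je^{ij\tau}.$$

We now integrate over both $\theta$ and $\tau$. By (c), $\mathbb E|Y|\ge\operatorname{Re}\mathbb EY_0\ge\sqrt L/(4\pi)$. Orthogonality of martingale differences gives $\|Y-Y_0\|\le2$. By (a), the Cauchy–Schwarz inequality and Parseval's identity in $\tau$,

$$\|Y_0\|^2\le\frac L{\pi^2}\sum_v\Bigl\|\sum_{j\in B_v}\mu_jc_je^{ij\tau}\Bigr\|^2\le\frac{4L}{\pi^2}.$$

Hence $\|Y\|\le3\sqrt L$. By the Paley–Zygmund inequality, $|Y|\ge\sqrt L/(8\pi)$ on a set of measure at least $(576\pi^2)^{-1}>10^{-4}$.

Take $\sqrt L>16\pi M$, and replace $F$ by a Fejér mean of sufficiently high order. This preserves the form (5) and the bound $|F|\le3$, and changes each $Z_tF$ arbitrarily little in $L^2$. □

We next construct the waves. Write $\Omega=\{\alpha(x_1)<x_2<\beta(x_1)\}$. Let $X$ be an open interval whose closure lies in the projection of $\Omega$ onto the $x_1$-axis, and let $\Omega_X=\Omega\cap\{x_1\in X\}$. For real $\zeta$, define on $\Omega$

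$$\tau(x)=\log\frac{x_2-\alpha(x_1)}{\beta(x_1)-x_2},\qquad g_\zeta=1_{\Omega_X}\,(\partial_2\tau)^{1/2}e^{-\tau^2-i\zeta\tau}.$$

Since $\partial_2\tau=4\cosh^2(\tau/2)/(\beta-\alpha)$, the function $|g_\zeta|=g_0$ is bounded. It is bounded away from zero on compact subsets of $\Omega_X$.

**Lemma 4.3.** *Let $u_R=g_\zeta e^{iRx_1}$ and $\kappa>0$, and define $J=J(R)$ by $\kappa R\le2^J<2\kappa R$. Then*

$$\limsup_{R\to\infty}\|Q_Ju_R\|^2\le C\kappa e^{-2\pi\zeta},\qquad\limsup_{R\to\infty}\|u_R-Q_Ju_R\|^2\le\frac C\kappa(1+e^{2\pi\zeta}),$$

*where $C$ depends only on $\Omega$, $\Phi$ and $X$.*

*Proof.* Let $\Pi$ be the Fourier projection of $L^2(\mathbf R^2)$ onto $\{\xi_2>0\}$. On each vertical line, it is $\frac12I$ plus the principal value operator with kernel $i/(2\pi(x_2-y_2))$.

We use the diagonalization of the finite Hilbert transform [15]. The unitary substitution $z=(\partial_2\tau)^{1/2}\tilde z(\tau)$ turns the compression of $\Pi$ to a chord into $\frac12I$ plus convolution with $i/(4\pi\sinh(\tau/2))$. The multiplier of this operator is

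$$\tfrac12(1+\tanh\pi\eta)=(1+e^{-2\pi\eta})^{-1}\le e^{2\pi\eta}.$$

The Fourier transform of $e^{-\tau^2-i\zeta\tau}$ is a Gaussian centered at $\eta=-\zeta$. Integrating its squared modulus against the multiplier and against its reciprocal, and using the Cauchy–Schwarz inequality, we get

$$\|\Pi g_\zeta\|^2\le Ce^{-2\pi\zeta},\qquad|\langle g_\zeta,z\rangle|^2\le C(1+e^{2\pi\zeta})\|\Pi z\|^2\quad\text{for }z\in L^2(\Omega). \tag{6}$$

For the first estimate, choose $0<\delta<\min(\Phi,\pi-\Phi)$ and $\ell_0>0$ such that $\ell\ge\ell_0$ on all lines with $|\phi|<\delta$ that meet $\Omega_X$. This is possible by the compactness of $\overline X$.

Let $g\in C_c^\infty(\Omega_X)$ and $u=ge^{iRx_1}$, and use (3) with $\phi\in(-\pi/2,\pi/2)$. The views with $|\phi|\ge\delta$ contribute $O_g(R^{-2})$, because $\hat g$ decays rapidly and $\ell$ is bounded below on the lines meeting $\operatorname{supp}g$. The views with $-\delta<\phi<0$ are absent. Hence

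$$R\langle Pu,u\rangle\le C\int_{\xi_1\xi_2>0}\frac R{|\xi|}\,|\hat g(\xi-R\mathbf n_0)|^2d\xi+o(1)\longrightarrow C\|\Pi g\|^2,$$

with $C$ independent of $g$. Since $\|Q_Ju\|^2\le2^J\langle Pu,u\rangle$, we have $\limsup\|Q_Ju\|^2\le C\kappa\|\Pi g\|^2$. As $Q_J$ and $\Pi$ are contractions, this extends by density to $g=g_\zeta$. Now apply (6).

For the second estimate, choose $v_R$ in the range of $I-Q_J$ with $\|v_R\|\le1$ and $\langle u_R,v_R\rangle=\|u_R-Q_Ju_R\|$. Put $z_R=e^{-iRx_1}v_R$. By (4),

$$\int R\,a(\xi+R\mathbf n_0)\,|\hat z_R(\xi)|^2d\xi\le CR\,2^{-J}\le C/\kappa.$$

Pass to a sequence that realizes the limit superior and along which $z_R$ converges weakly to some $z\in L^2(\Omega)$. The weight in the integral tends to $1/\Phi$ uniformly on compact subsets of $\{\xi_2>0\}$. By weak lower semicontinuity, $\|\Pi z\|^2\le C/\kappa$. Since $\langle u_R,v_R\rangle\to\langle g_\zeta,z\rangle$, the estimate follows from (6). □

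We can now prove the main theorem.

**Theorem 4.4.** *Assume (A1). There is a continuous image $f:\overline\Omega\to[0,1]$ such that, for every $\omega\in(0,2)$, the SART iterates (2) satisfy*

$$\limsup_{k\to\infty}f^{(k)}(x)=+\infty,\qquad\liminf_{k\to\infty}f^{(k)}(x)=-\infty$$

*for almost every $x\in\Omega$. There is also a measurable image with values in $\{0,1\}$ having this property.*

*Proof.* By Proposition 3.1, it suffices to verify the hypothesis of Proposition 3.3 with $\gamma_J=1$. Fix an interior square $U$ and choose $X$ with $\overline U\subset\Omega_X$. Given $M$, take $F$ from Lemma 4.2. Fix $D>1+\max\mathcal N+\max|l|$, where $l$ ranges over the frequencies of $F$ in $\tau$.

For large parameters $B$ and $R$, put $\Lambda=e^{2\pi B}$ and

$$\Psi(x)=\bigl((R\Lambda^\nu x_1)_{\nu\in\mathcal N},\ B\tau(x)\bigr)\in\mathbf T^{\mathcal N}\times\mathbf T,\qquad h=g_{BD}\cdot(F\circ\Psi).$$

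Then $|h|\le3\|g_0\|_\infty$, and $h=\sum F_{m,l}u_{m,l}$ is a finite sum, where

$$u_{m,l}=g_{B(D-l)}\,e^{iRn_mx_1},\qquad n_m=\sum_\nu m_\nu\Lambda^\nu .$$

For large $B$, we have $|n_m|\asymp\Lambda^{\nu(m)}$, and $n_m>0$ exactly when $m$ is positive.

For $t\in\mathcal T\cup\{1/2\}$, define $J_t$ by $R\Lambda^{D-t}\le2^{J_t}<2R\Lambda^{D-t}$. We apply Lemma 4.3 with frequency $R|n_m|$ and $\kappa=\Lambda^{D-t}/|n_m|$. For positive $m$, it gives

$$\limsup_R\|Q_{J_t}u_{m,l}\|^2\le C\Lambda^{\sigma(m,l)-t},\qquad\limsup_R\|(I-Q_{J_t})u_{m,l}\|^2\le C\Lambda^{t-\sigma(m,l)},$$

with $C$ independent of $B$. For the other $m$, we apply it to $\overline{u_{m,l}}$, for which $\zeta=-B(D-l)<0$. This gives

$$\limsup_R\|(I-Q_{J_t})u_{m,l}\|^2\le C\Lambda^{t+\nu(m)-D}\le C\Lambda^{-1/2}.$$

Because $\sigma$ never equals a threshold, it follows that for $t\in\mathcal T$,

$$\lim_{B\to\infty}\limsup_{R\to\infty}\bigl\|(Q_{J_t}-Q_{J_{1/2}})h-g_{BD}\cdot(Z_tF)\circ\Psi\bigr\|=0. \tag{7}$$

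It remains to determine the distribution of $\Psi$ on $U$. Its Fourier coefficients are the means over $U$ of $e^{i(Rn_mx_1+lB\tau(x))}$. If $m\ne0$, then $n_m\ne0$ for large $B$, and the mean tends to zero as $R\to\infty$. If $m=0$ and $l\ne0$, the mean does not depend on $R$. It tends to zero as $B\to\infty$, by the Riemann–Lebesgue lemma in the variable $\tau$.

By a diagonal choice of $R=R(B)$ for integers $B\to\infty$, the norms in (7) tend to zero and the distribution of $\Psi$ converges weakly to the uniform measure. The set in Lemma 4.2 is open. Therefore, for large $B$,

$$\sup_J|Q_Jh|\ge\tfrac14M\min_{\overline U}g_0$$

on a subset of $U$ of measure greater than $10^{-5}|U|$. As $g_0$ does not depend on $M$, dividing $h$ by $3\|g_0\|_\infty$ completes the proof. □

The theorem has a consequence for the standard strip matrices. Take as pixels the intersections of $\Omega$ with the squares of a grid of width $\varepsilon$. Take $n$ equally spaced views in $[0,\Phi]$, each divided into adjacent strips of width $\varepsilon$. Let $A_{i,j}$ be the area common to strip $i$ and pixel $j$, and omit zero rows and columns. This matrix satisfies the assumptions of [2].

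**Corollary 4.5.** *Let $x$ be the vector of pixel means of an image from Theorem 4.4. Run (1) with $b=Ax$, $x^{(0)}=0$ and a fixed $\omega\in(0,2)$. For every $M$, the total area of the pixels with*

$$\sup_kx_j^{(k)}>M\quad\text{and}\quad\inf_kx_j^{(k)}<-M$$

*tends to $|\Omega|$ as $\varepsilon\to0$ and $n\to\infty$.*

*Proof.* Let $E$ denote averaging over pixels. Let $P'$ be the mean of the $n$ operators that average over the strips of one view, intersected with $\Omega$. As a pixel function,

$$x^{(k)}=Ef-(I-\omega EP'E)^kEf.$$

For $u\in C(\overline\Omega)$, the functions $\mathcal Ru$ and $\ell$ are continuous on the set of lines meeting $\Omega$. Hence $P'u\to Pu$ pointwise and boundedly. All the averaging operators are contractions, so $EP'E\to P$ strongly. Thus $x^{(k)}\to f^{(k)}$ in $L^2$ for each $k$. Outside a set of arbitrarily small measure, finitely many of the $f^{(k)}$ already pass above $M+1$ and below $-M-1$, and the conclusion follows. □

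## 5 Convergence and Sharp Growth of the SART

In this section we assume (A2). We will show that the SART behaves pointwise like an explicit Haar expansion. Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and

$$\tilde a(\xi)=\langle\xi_2\rangle^p\langle\xi\rangle^{-p-1},\qquad\|v\|_*^2=\int\tilde a|\hat v|^2.$$

**Lemma 5.1.** *For $u\in L^2(\Omega)$, $v\in L^2(\mathbf R^2)$ and real $\chi\in C_c^\infty(\Omega)$,*

$$\|u\|_*^2\le C\langle Pu,u\rangle,\qquad\|\chi v\|_*^2+\langle P\chi v,\chi v\rangle\le C_\chi\|v\|_*^2.$$

*Proof.* Peetre's inequality gives $\tilde a(\xi)\le C\langle\xi-\eta\rangle^{2p+1}\tilde a(\eta)$. We have $u=\psi(x_2)u$ for a fixed $\psi\in C_c^\infty(\mathbf R)$. Taking Fourier transforms and using the Cauchy–Schwarz inequality, we get

$$(\tilde a|\hat u|^2)(\xi)\le C\int(\tilde a|\hat u|^2)(\xi_1,\eta_2)\,d\eta_2.$$

Hence, for a small fixed $\delta$, the strip $|\xi_2|<\delta$ carries at most half of $\|u\|_*^2$. Outside the strip, $\tilde a\le Ca$, and (4) gives the first inequality.

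Peetre's inequality and the rapid decay of $\hat\chi$ also give $\|\chi v\|_*\le C_\chi\|v\|_*$ and $\sup_{|\xi|\le1}|\widehat{\chi v}|\le C_\chi\|v\|_*$. The function $a$ is integrable on the unit disc, and $a\le C\tilde a$ outside it. The reverse of (4) completes the proof. □

Let $E_i$ denote averaging over the dyadic intervals of length $2^{-i}$ in $\mathbf R$. Put $D_0=E_0$ and $D_i=E_i-E_{i-1}$ for $i\ge1$. Define

$$d(i,j)=\max\{j,\ (p+1)i-pj\},\qquad H_J=\sum_{d(i,j)\le J}D_i\otimes D_j .$$

**Proposition 5.2.** *For $f\in L^2(\Omega)$ and real $\chi\in C_c^\infty(\Omega)$,*

$$\sum_{J\ge0}\|\chi Q_Jf-H_J(\chi f)\|^2\le C_\chi\|f\|^2.$$

*Proof.* We use the Haar characterization $\|v\|_{H^s(\mathbf R)}^2\asymp\sum_i4^{si}\|D_iv\|^2$, valid for $|s|<1/2$ [16]. Such equivalences are preserved by Hilbert tensor products. With $\epsilon=1/(2p+2)$, we have

$$\tilde a^{-\epsilon}\asymp\langle\xi_1\rangle^{\epsilon(p+1)}\langle\xi_2\rangle^{-\epsilon p}+\langle\xi_2\rangle^\epsilon.$$

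Hence the projections $\Delta_I=H_I-H_{I-1}$ satisfy

$$\int\tilde a^{-\epsilon}|\hat v|^2\asymp\sum_{I\ge0}2^{\epsilon I}\|\Delta_Iv\|^2. \tag{8}$$

Let $\Gamma_N$, $N\ge0$, be the Fourier projection onto $\{2^{-N-1}<\tilde a\le2^{-N}\}$. Applying (8) on the ranges of $\Gamma_N$ and $\Delta_I$ gives $\|\Delta_I\Gamma_N\|\le C2^{-\epsilon|I-N|/2}$. Lemma 5.1 gives

$$\|\Gamma_N\chi G_J\|\le C2^{(N-J)/2},\qquad\|G_J\chi\Gamma_N\|\le C2^{(J-N)/2}.$$

These two operators are adjoint. Summing over $N$, we obtain $\|\Delta_I\chi G_J\|\le C2^{-\epsilon|I-J|/2}$. Finally,

$$\chi Q_Jf-H_J(\chi f)=\sum_{N\le J<I}\Delta_I\chi G_Nf-\sum_{I\le J<N}\Delta_I\chi G_Nf.$$

The norm of this function is at most $C\sum_N2^{-\epsilon|J-N|/2}\|G_Nf\|$. Young's inequality finishes the proof. □

The upper bound below uses exponential martingale estimates, an idea applied to maximal multipliers in [17]. The lower bound uses the tree ordering of [10].

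**Theorem 5.3.** *Assume (A2), and let $\omega\in(0,2)$.*

(i) *If $p=0$, then $f^{(k)}\to f$ a.e. for every $f\in L^2(\Omega)$.*

(ii) *If $p>0$, then $f^{(k)}=o(\sqrt{\log\log k})$ a.e. for every $f\in L^2(\Omega)$.*

(iii) *If $p>0$, then for every positive sequence $\varepsilon_k\to0$ there is a continuous $f:\overline\Omega\to[0,1]$ such that, for both signs,*

$$\limsup_{k\to\infty}\frac{\pm f^{(k)}}{\varepsilon_k\sqrt{\log\log k}}=\infty\quad\text{a.e.}$$

*Proof.* By Propositions 3.1 and 5.2, it suffices in (i) and (ii) to study $H_Jv$ for real $v\in L^2(\mathbf R^2)$. If $p=0$, then $H_J=E_J\otimes E_J$, and (i) follows from the Lebesgue differentiation theorem.

For (ii), write

$$H_Jv=\sum_{j\le J}\bigl(E_{\lfloor(J+pj)/(p+1)\rfloor}\otimes D_j\bigr)v,\qquad m_j=\sup_i|(E_i\otimes D_j)v|.$$

By Doob's inequality, $\sum\|m_j\|^2\le4\|v\|^2$. Fix $x_1$ and a dyadic unit interval in $x_2$. The terms with $j\ge1$ are martingale differences in $x_2$. Their bounds $m_j$ are predictable, being constant on dyadic intervals of length $2^{1-j}$.

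Fix $j_0\ge0$ and $\delta>0$, and consider the set where $\sum_{j>j_0}m_j^2\le\delta^2$. By Azuma's inequality with predictable bounds, the part of this set where the sum over $j_0<j\le J$ exceeds $2\delta\sqrt{\log J}$ in modulus has measure at most $2J^{-2}$. The other terms are bounded by $\sum_{j\le j_0}m_j$. By the Borel–Cantelli lemma, $\limsup|H_Jv|/\sqrt{\log J}\le2\delta$ a.e. on this set. Letting $j_0\to\infty$ and then $\delta\to0$ proves (ii).

For (iii), fix an interior square $U$ and a large even integer $n$, and let $L=n^2/2$. Order the words $v$ of length less than $L$ in the letters $\pm1$ by the value of $\sum_qv_q2^{-q}$. Let $\operatorname{rk}(v)\le2^L$ be the rank of $v$ in this order. Put $N=\lceil(p+2)2^{L+1}/p\rceil$ and

$$J_v=NL+\lceil p+1\rceil\operatorname{rk}(v),\qquad j_v=N(|v|+1),\qquad i_v=\Bigl\lfloor\frac{J_v+pj_v}{p+1}\Bigr\rfloor.$$

By the choice of $N$, both $i_v$ and $j_v$ increase strictly when a letter is appended. Moreover, $i_v\ge j_v\ge N$, $\log J_v\le Cn^2$, and

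$$J_v-p-1<d(i_v,j_v)\le J_v. \tag{9}$$

Let $\rho_i(y)=\operatorname{sgn}\sin(2^i\pi y)$. Each $x\in U$ determines a branch of words: start with the empty word, and append to $v$ the letter $\rho_{i_v}(x_1)\rho_{j_v}(x_2)$. Define $h_v(x)$ to be this letter divided by $n$, provided that $x\in U$, its branch passes through $v$, and all initial sums of the letters of $v$ have modulus less than $n$. Otherwise put $h_v(x)=0$.

These conditions involve only dyadic scales coarser than $i_v$ and $j_v$, so $h_v$ lies in the range of $D_{i_v}\otimes D_{j_v}$. Let $h=\sum h_v$. By (9),

$$H_{J_v}h=\sum_{\operatorname{rk}(u)\le\operatorname{rk}(v)}h_u.$$

The function $h$ is a random walk stopped at $\pm1$. Thus $|h|\le1$, and the mean of $h^2$ over $U$ is at most $L/n^2=1/2$. On at least half of $U$, therefore, $|h|<1$ and all $L$ steps are taken. There the positive steps add up to at least $(n-2)/4$.

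A word on a branch precedes all later words of that branch if the next letter is $+1$, and follows them otherwise. Hence every positive step has smaller rank than every negative step. It follows that $\max_vH_{J_v}h\ge(n-2)/4$ on half of $U$.

Apply Proposition 5.2 with $\chi=1$ on $U$. For large $n$, it gives $\max_vQ_{J_v}h\ge n/8$ on more than a third of $U$. For $\gamma_J=\max\{1,\varepsilon_{2^J}\sqrt{\log(J+2)}\}$, we have $\max_v\gamma_{J_v}=o(n)$. Propositions 3.3 and 3.1 now give (iii). □

## 6 Discussion and Conclusion

For each fixed matrix, the theorem of [2] gives convergence in every pixel. Corollary 4.5 shows that no pixelwise bound holds uniformly in the resolution, even for one fixed continuous object and even after a fixed fraction of the area is discarded.

The divergence is slow and requires rough images. By Proposition 3.2, it cannot occur for an image that is Hölder continuous on $\overline\Omega$, and we do not claim that it is visible at practical iteration counts. The same proposition shows that Theorem 4.4 is unchanged by any initial guess whose zero extension lies in some $H^s$, $s>0$. The exact growth rate under (A1) remains open: we have shown only that the iterates can be unbounded and are always $o(\log\log k)$ a.e. Fan-beam data and the view-by-view iteration are not treated here.

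In conclusion, for exact parallel-beam data with views uniformly distributed over an interval, the fully simultaneous SART on a bounded convex region converges almost everywhere for all continuous images precisely when the interval has length $\pi$. If any wedge is missing, however narrow, norm convergence can coexist with divergence at almost every point.
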